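\documentclass[11pt]{amsart}

\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}

\begin{document}

\title{Alternating refinements of the Brascamp--Lieb inequality in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Popescu refined the Brascamp--Lieb inequality on the line to an alternating expansion of the variance, assuming that certain weights built from the derivatives of the potential are positive. We construct new, matrix-valued weights of this kind on $\R^d$. If the first $n$ of them are positive definite, we obtain an expansion of order $n$, with its exact remainder and its equality cases. The hypothesis holds in a dimension-free neighborhood of the Gaussian. For Schwartz densities it is preserved by products, marginals and convolutions, which gives non-product examples satisfying it at all orders.
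\end{abstract}

\maketitle

\section{The Brascamp--Lieb inequality and variance expansions}

Let $\mu(dx)=p(x)dx$, with $p=e^{-V}$, be a probability measure on $\R^d$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

\begin{theorem}[Brascamp--Lieb \cite{BL}]\label{t:BL}
If $V$ is $C^2$ and $\nabla^2V>0$, then every $C^1$ function $f\in L^2(\mu)$ satisfies
\begin{equation}\label{e:BL}
\var_\mu(f)\le\|(\nabla^2V)^{-1/2}\nabla f\|^2 .
\end{equation}
\end{theorem}

For the standard Gaussian measure, the right side is the first term of the series $\sum_{k\ge1}(-1)^{k-1}\|\nabla^kf\|^2/k!$, whose partial sums lie alternately above and below the variance. This is due to Houdr\'e and Kagan \cite{HK} on the line and to Houdr\'e and P\'erez-Abreu \cite{HPA} in general; see also Ledoux \cite{L}. By iterating Helffer's proof \cite{H} of \eqref{e:BL}, Popescu \cite{P} obtained such an expansion for non-Gaussian measures on $\R$. His weights are local, in the sense that they are computed from derivatives of $V$ at the point, and they are assumed to be positive. The expansions of Papathanasiou \cite{Pa} and of Ernst, Reinert and Swan \cite{ERS} need no positivity assumption, but they are also one-dimensional, and their weights are integrals against the density. In $\R^d$, intertwinings give generalized and second order upper bounds of Brascamp--Lieb type \cite{ABJ,BJ}. We know of no alternating expansion with local weights that continues \eqref{e:BL} to arbitrary order for a general class of potentials on $\R^d$, $d\ge2$.

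Theorem~\ref{t:main} below is such an expansion. Its only hypothesis on a $C^{2n}$ potential is that the first $n$ weights are positive definite. It also identifies the remainder and the cases of equality. The hypothesis obeys an analogue of Pr\'ekopa's theorem \cite{Pr} on marginals (Proposition~\ref{p:stable}). For $d=1$ our weights differ from those of \cite{P} from the second one on, and neither positivity assumption implies the other. Ours survives small smooth perturbations of the Gaussian potential, which can destroy that of \cite{P} at order two. The two are compared at the end of the paper.

We begin by rewriting \eqref{e:BL}. Put $F=fp$ and
\[
J=\begin{pmatrix}F\\ \nabla F\end{pmatrix},\qquad
B=\begin{pmatrix}p&\nabla p^{\top}\\ \nabla p&\nabla^2p\end{pmatrix}.
\]
Block elimination gives $J^\top B^{-1}J=p\,\big(f^2-|(\nabla^2V)^{-1/2}\nabla f|^2\big)$, so \eqref{e:BL} says that
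\[
\int J^\top B^{-1}J\,dx\le\Big(\int F\,dx\Big)^2 .
\]
If the derivatives are deleted from $J$ and $B$, the opposite inequality holds, by Cauchy--Schwarz. We will show that, under the positivity hypothesis, the inequality reverses again each time one more order of derivatives is included.

Several ingredients are classical. Schur complements and integration in one variable at a time are used in \cite{BL}. For $d=1$, our hypothesis is the Wronskian condition for total positivity of the kernel $p(x-y)$, and stability under convolution is a basic fact of that theory \cite{K}. The powers of the cosine used below are Schoenberg's examples of P\'olya frequency functions of finite order \cite{S}. In several variables the pattern of signs is modeled on the Hodge--Riemann relations; compare \cite{BH} for their link with log-concavity. Deducing an integral inequality from a pointwise one along the heat flow is a familiar scheme, see for example \cite{BaH}.

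\section{Refinements in $\R^d$}

Let $\cP_k$ be the space of real polynomials of degree at most $k$ in $\xi\in\R^d$, with $\cP_k=\{0\}$ for $k<0$. Let $\cS_k$ be the space of symmetric $k$-tensors, with the Hilbert--Schmidt product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We identify $S\in\cS_k$ with the homogeneous polynomial $\langle S,\xi^{\otimes k}\rangle$, and we write $D=(\partial_1,\dots,\partial_d)$.

Fix $n\ge1$. Let $p=e^{-V}$ be any positive function that is $C^{2n}$ near a point $x$, and let $F=fp$ be $C^n$ there. Define a symmetric bilinear form on $\cP_n$ by
\[
B(P,Q)=B^p_x(P,Q)=\big((PQ)(D)p\big)(x).
\]
If $B$ is nondegenerate on $\cP_{k-1}$, then for each $S\in\cS_k$ there is a unique $\widehat S\in S+\cP_{k-1}$ that is $B$-orthogonal to $\cP_{k-1}$. We define a symmetric operator $E_k=E_k^p(x)$ on $\cS_k$ and a tensor $f_k(x)\in\cS_k$ by
\begin{equation}\label{e:def}
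\langle E_kS,S\rangle=\frac{(-1)^k}{p(x)}\,B(\widehat S,\widehat S),\qquad
\langle f_k,S\rangle=\frac{1}{p(x)}\big(\widehat S(D)F\big)(x).
\end{equation}
If $E_k$ is invertible, then $B$ is nondegenerate on $\cP_k$ and the construction continues. Since $\widehat{\xi_i}=\xi_i+\partial_iV(x)$, it starts with
\[
E_0=1,\quad f_0=f,\qquad E_1=\nabla^2V,\quad f_1=\nabla f .
\]
We call $p$ \emph{$n$-positive at $x$} if $E_1(x),\dots,E_n(x)$ are positive definite, and \emph{$n$-positive} if this holds at every point. In that case $(-1)^kB$ is positive definite on the elements of $\cP_k$ orthogonal to $\cP_{k-1}$, for each $k\le n$. We write $\lambda_p(x)$ for the smallest of the eigenvalues of $pE_0,\dots,pE_n$ at $x$.

When $p$ is $n$-positive at $x$, there is a unique $U=U_x\in\cP_n$ such that
\begin{equation}\label{e:U}
B(U,Q)=\big(Q(D)F\big)(x)\quad\text{for all }Q\in\cP_n .
\end{equation}
By \eqref{e:def}, $U=\sum_{k=0}^n(-1)^k\widehat{E_k^{-1}f_k}$. Therefore
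\begin{equation}\label{e:L}
\cL(p,F):=B(U,U)=p\sum_{k=0}^n(-1)^k|E_k^{-1/2}f_k|^2 .
\end{equation}
In the basis of monomials this is $J^\top B^{-1}J$, with $J=(D^\alpha F)_{|\alpha|\le n}$ and $B=(D^{\alpha+\beta}p)_{|\alpha|,|\beta|\le n}$. The following proposition collects the pointwise rules that we need.

\begin{proposition}\label{p:alg}
\begin{enumerate}
\item Let $A$ be an invertible matrix. Then $p\circ A$ is $n$-positive at $x$ if and only if $p$ is $n$-positive at $Ax$, and in that case
\[
\lambda_{p\circ A}\ge\min(1,\|A^{-1}\|_{\rm op}^{-2n})\,\lambda_p\circ A,\qquad \cL(p\circ A,F\circ A)=\cL(p,F)\circ A .
\]
Adding an affine function to $V$ does not change the $E_k$.

\item The product $(q\otimes p)(x',x)=q(x')p(x)$ is $n$-positive at a point if and only if both factors are. In that case $\lambda_{q\otimes p}\ge\lambda_q\otimes\lambda_p$ and $\cL(q\otimes p,q\otimes F)=q\otimes\cL(p,F)$.

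\item If $d=1$, $1\le k\le n$ and $E_1,\dots,E_{k-1}>0$, then
\begin{equation}\label{e:toda}
E_k=E_{k-1}\Big(kV''-\big(\log(E_0\cdots E_{k-1})\big)''\Big).
\end{equation}

\item Let $p_j$ be $n$-positive at $x$, with $\liminf\lambda_{p_j}(x)>0$. Suppose that the derivatives at $x$ of $p_j$ of orders $0,\dots,2n$, and of $F_j$ of orders $0,\dots,n$, converge to those of $p$ and $F$. Then $p$ is $n$-positive at $x$ and $\cL(p_j,F_j)(x)\to\cL(p,F)(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We have $B^{p\circ A}_x(P,Q)=B^p_{Ax}(P\circ A^\top,Q\circ A^\top)$. The substitution preserves degrees and acts on $\cS_k$ by $A^{\otimes k}$. Multiplying $p$ by $e^{\langle v,x\rangle+c}$ changes $B/p$ by the substitution $\xi\mapsto\xi+v$, which preserves degrees and leading parts.

(2) On products of polynomials in the two groups of variables, $B^{q\otimes p}$ is the product of $B^q$ and $B^p$. Suppose that the weights of both factors are positive definite up to order $k-1$. If $S'$ and $S$ have degrees $j$ and $k-j$, then $\widehat{S'}\widehat S$ is orthogonal to all polynomials of degree less than $k$, and to the analogous products with a different $j$. As $|S'S|^2=\binom kj^{-1}|S'|^2|S|^2$, we obtain
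\begin{equation}\label{e:prod}
E_k^{q\otimes p}=\bigoplus_{j=0}^k\binom kj\,E^q_j\otimes E^p_{k-j}.
\end{equation}
The first two claims follow by induction on $k$. The last one holds because the solution $U$ of \eqref{e:U} for $(p,F)$ also solves \eqref{e:U} for $(q\otimes p,q\otimes F)$.

(3) Let $\delta_k=\det(p^{(i+j)})_{0\le i,j<k}$ and $\delta_0=1$. Then $\delta_{k+1}/\delta_k=(-1)^kpE_k$. The Desnanot--Jacobi identity gives the Toda equation $\delta_k\delta_k''-(\delta_k')^2=\delta_{k+1}\delta_{k-1}$. Thus $E_k/E_{k-1}=-(\log|\delta_k|)''$, and $|\delta_k|=p^kE_0\cdots E_{k-1}$.

(4) Both $E_k$ and $f_k$ are continuous functions of these derivatives wherever $p>0$ and $E_1,\dots,E_{k-1}$ are invertible. By induction on $k$, the limit satisfies $pE_k\ge\liminf\lambda_{p_j}(x)$.
\end{proof}

The next step is to see what happens to these signs when one variable is integrated out. Everything rests on the following identity.

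\begin{lemma}\label{l:key}
Let $M_0\subset M_1\subset M$ be finite-dimensional real vector spaces, and let $T:M_1\to M$ be linear with $TM_0\subset M_1$. Let $B_t$, $t\in[t_0,t_1]$, be a continuous family of symmetric bilinear forms on $M$, and put $r=\min(t-t_0,t_1-t)$. Assume that for $t_0<t<t_1$:
\begin{enumerate}
\item[(a)] $\frac{d}{dt}B_t(Q,R)=B_t(TQ,R)$ for all $Q\in M_1$ and $R\in M$;
\item[(b)] $B_t$ is nondegenerate on $M_1$, $B_t=O(r^\alpha)$ and $(B_t|_{M_1})^{-1}=O(r^{-\beta})$, where $0<\alpha\le\beta<3\alpha/2$.
\end{enumerate}
Let $P\in M$ satisfy $\int_{t_0}^{t_1}B_t(P,R)\,dt=0$ for all $R\in M_1$. Then there are continuous curves $u_t\in P+M_1+TM_1$ and $v_t\in M_1$ on $(t_0,t_1)$ such that $B_t(u_t,M_1)=0$, $B_t(v_t,M_0)=0$ and
\begin{equation}\label{e:key}
\int_{t_0}^{t_1}B_t(P,P)\,dt=\int_{t_0}^{t_1}\big(B_t(u_t,u_t)-B_t(v_t,v_t)\big)\,dt ,
\end{equation}
where the right side is an improper integral.
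\end{lemma}

\begin{proof}
Set $C_t=\int_{t_0}^tB_\sigma\,d\sigma$. Since $B_{t_0}=0$, condition (a) gives
\begin{equation}\label{e:C}
C_t(TQ,R)=B_t(Q,R)\qquad(Q\in M_1,\ R\in M).
\end{equation}
Define a $C^1$ curve $Q_t\in M_1$ by requiring $B_t(Q_t,R)=-C_t(P,R)$ for all $R\in M_1$. By the assumption on $P$, the right side is $O(r^\alpha)$ at both endpoints, so $Q_t=O(r^{\alpha-\beta})$. By \eqref{e:C}, the vector $P_t=P+TQ_t$ satisfies
\begin{equation}\label{e:orth}
C_t(P_t,R)=0\qquad(R\in M_1).
\end{equation}
Write $P_t=u_t+v_t$, with $v_t\in M_1$ and $B_t(u_t,M_1)=0$. For $R\in M_0$ we have
\[
B_t(v_t,R)=B_t(P_t,R)=C_t(P_t,TR)=0 .
\]
Differentiating \eqref{e:orth} and using \eqref{e:C} gives $B_t(P_t+\dot Q_t,R)=0$ for all $R\in M_1$, that is, $\dot Q_t=-v_t$. Hence
\[
\frac{d}{dt}\,C_t(P_t,P_t)=B_t(P_t,P_t)+2B_t(\dot Q_t,P_t)=B_t(u_t,u_t)-B_t(v_t,v_t).
\]
On the other hand,
\[
C_t(P_t,P_t)=C_t(P,P)+2B_t(Q_t,P)+B_t(Q_t,TQ_t)=C_t(P,P)+O(r^{3\alpha-2\beta}).
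\]
This tends to $0$ at $t_0$ and to the left side of \eqref{e:key} at $t_1$.
\end{proof}

To use the lemma on the whole line we would have to control $B^{-1}$ at infinity. We avoid this by integrating against a compactly supported kernel that is itself $n$-positive. For $\kappa,\omega>0$ and $a>2n$, let
\[
\rho(t)=\kappa\cos^a(\omega t)\,\mathbf 1_{\{|\omega t|<\pi/2\}} .
\]
Induction in \eqref{e:toda} shows that, where $\rho>0$,
\begin{equation}\label{e:cos}
E_k^\rho(t)=k!\,a(a-1)\cdots(a-k+1)\,\omega^{2k}\cos^{-2k}(\omega t)\qquad(k\le n).
\end{equation}
We set $\lambda_\rho=0$ where $\rho=0$. For $0<\varepsilon\le1$ and a continuous function $G$ on $\R^d=\R\times\R^{d-1}$, put
\[
KG(\theta,y)=\int_\R\rho(\theta-\varepsilon t)\,G(t,y)\,dt .
\]

\begin{proposition}\label{p:K}
Let $N=\binom{n+d+1}{n}$ and $a>6n+4nN$. If $p\in C^{2n}(\R^d)$ is $n$-positive and $F\in C^n(\R^d)$, then $Kp$ is $n$-positive, and
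\begin{gather}
\lambda_{Kp}(\theta,y)\ge4^{-n}\int_\R\lambda_\rho(\theta-\varepsilon t)\,\lambda_p(t,y)\,dt,\label{e:K1}\\
(-1)^n\cL(Kp,KF)\le(-1)^nK\cL(p,F).\label{e:K2}
\end{gather}
\end{proposition}

\begin{proof}
On $\R^{d+1}$ consider the functions
\[
\tilde p(t,\theta,y)=\rho(\theta-\varepsilon t)p(t,y),\qquad\tilde F(t,\theta,y)=\rho(\theta-\varepsilon t)F(t,y).
\]
Fix $z=(\theta,y)$, and let $(t_0,t_1)$ be the bounded interval on which $\rho(\theta-\varepsilon t)>0$. The inverse of the map $(t,\theta,y)\mapsto(\theta-\varepsilon t,t,y)$ has norm at most $2$. By Proposition~\ref{p:alg}(1) and (2), $\tilde p$ is $n$-positive at $(t,z)$ for $t_0<t<t_1$, with
\begin{equation}\label{e:tilde}
\lambda_{\tilde p}(t,z)\ge4^{-n}\lambda_\rho(\theta-\varepsilon t)\lambda_p(t,y),\qquad
\cL(\tilde p,\tilde F)(t,z)=\rho(\theta-\varepsilon t)\cL(p,F)(t,y).
\end{equation}
Let $\tilde\cP_k$ denote the polynomials of degree at most $k$ in $(\tau,\xi)$, where $\tau$ corresponds to $\partial_t$. Let $T$ be multiplication by $\tau$, and let $B_t=B^{\tilde p}_{(t,z)}$. Condition (a) of Lemma~\ref{l:key} holds for $Q\in\tilde\cP_{n-1}$ and $R\in\tilde\cP_n$. Since $t$-derivatives integrate to zero,
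\begin{equation}\label{e:push}
\int_{t_0}^{t_1}B_t(P,R)\,dt=B^{Kp}_z(P|_{\tau=0},R|_{\tau=0})\qquad(P,R\in\tilde\cP_n).
\end{equation}

We check condition (b). The entries of $B_t$ are $O(r^{a-2n})$. By \eqref{e:cos} and \eqref{e:tilde}, $\lambda_{\tilde p}(t,z)\ge cr^a$ for some $c>0$ independent of $t$. Let $m=\dim\tilde\cP_k\le N$. The change of basis $S\mapsto\widehat S$ is unipotent, so in a basis of orthonormal tensors $|\det B_t|_{\tilde\cP_k}|\ge(cr^a)^m$. By Cramer's rule, the inverse of $B_t|_{\tilde\cP_k}$ is $O(r^{(a-2n)(m-1)-am})$. Thus (b) holds with $\alpha=a-2n$ and $\beta=a+2nN$, by the choice of $a$.

We now show by induction on $k\le n$ that
\begin{equation}\label{e:ind}
Kp(z)\,\langle E_k^{Kp}(z)S,S\rangle\ge|S|^2\int_{t_0}^{t_1}\lambda_{\tilde p}(t,z)\,dt\qquad(S\in\cS_k).
\end{equation}
For $k=0$ this follows from $\tilde p\ge\lambda_{\tilde p}$. If it holds below $k$, we may form $P=\widehat S$ with respect to $B_z^{Kp}$. By \eqref{e:push}, Lemma~\ref{l:key} applies to $P$ with $(M_0,M_1,M)=(\tilde\cP_{k-2},\tilde\cP_{k-1},\tilde\cP_k)$. The part of degree $k$ of $u_t$ reduces to $S$ at $\tau=0$, so its norm is at least $|S|$. Therefore
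\[
(-1)^kB_t(u_t,u_t)\ge\lambda_{\tilde p}(t,z)|S|^2,\qquad(-1)^{k-1}B_t(v_t,v_t)\ge0 .
\]
Multiplying \eqref{e:key} by $(-1)^k$ gives \eqref{e:ind}. This proves that $Kp$ is $n$-positive and satisfies \eqref{e:K1}.

For \eqref{e:K2}, adjoin a vector $e$ and extend $B_t$ to $M=\tilde\cP_n\oplus\R e$ by
\[
B_t(e,Q)=\big(Q(D)\tilde F\big)(t,z),\qquad B_t(e,e)=\rho(\theta-\varepsilon t)\cL(p,F)(t,y).
\]
With $M_0=\tilde\cP_{n-2}$ and $M_1=\tilde\cP_{n-1}$, conditions (a) and (b) still hold. Let $\tilde U_t$ solve \eqref{e:U} for $(\tilde p,\tilde F)$ at $(t,z)$. By \eqref{e:tilde}, $e-\tilde U_t$ lies in the kernel of $B_t$. Let $U$ solve \eqref{e:U} for $(Kp,KF)$ at $z$, and take $P=e-U$. For $R\in\tilde\cP_n$ we have $\int B_t(e,R)\,dt=(R|_{\tau=0}(D)KF)(z)$. Together with \eqref{e:push}, this gives $\int B_t(P,R)\,dt=0$ and
\[
\int_{t_0}^{t_1}B_t(P,P)\,dt=K\cL(p,F)(z)-\cL(Kp,KF)(z).
\]
Apply Lemma~\ref{l:key} once more. The vector $u_t-(e-\tilde U_t)$ belongs to $\tilde\cP_n$ and is orthogonal to $\tilde\cP_{n-1}$, so $(-1)^nB_t(u_t,u_t)\ge0$. As before, $(-1)^{n-1}B_t(v_t,v_t)\ge0$. Now \eqref{e:K2} follows from \eqref{e:key}.
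\end{proof}

Two limits of the operator $K$ are useful. We write $\gamma_s(x)=(2\pi s)^{-d/2}e^{-|x|^2/2s}$.

\begin{proposition}\label{p:stable}
\begin{enumerate}
\item Let $p\in C^{2n}(\R^d)$ be $n$-positive, let $F\in C^n(\R^d)$, and suppose that $p$, $F$ and $\cL(p,F)$ are integrable. Then for every $s>0$ the function $\gamma_s*p$ is $n$-positive, and
\begin{equation}\label{e:heatineq}
(-1)^n\cL(\gamma_s*p,\gamma_s*F)\le(-1)^n\gamma_s*\cL(p,F).
\end{equation}
\item The class of $n$-positive probability densities in the Schwartz space is closed under tensor products, images by surjective linear maps, and convolutions.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take $\varepsilon=1$, $\kappa=(2\pi s)^{-1/2}$ and $\omega=(as)^{-1/2}$, and call the kernel $\rho_a$. Apply Proposition~\ref{p:K} in each of the $d$ coordinates in turn. For large $a$ this proves both claims with $\rho_a^{\otimes d}$ in place of $\gamma_s$. By \eqref{e:cos}, $E_k^{\rho_a}\ge(2s)^{-k}$, so \eqref{e:K1} gives
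\[
\lambda_{\rho_a^{\otimes d}*p}\ge c\,\rho_a^{\otimes d}*\lambda_p
\]
with $c>0$ independent of $a$. By Fatou's lemma, the lower limit of the right side as $a\to\infty$ is positive at each point.

For $j\le2n$, on the support of $\rho_a$, the derivative $\rho_a^{(j)}$ equals $\cos^{a-j}(\omega t)$ times a polynomial of degree at most $j$ in $\sqrt a\sin(\omega t)$ and $\cos(\omega t)$, whose coefficients converge as $a\to\infty$. Since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, these derivatives are uniformly bounded. They converge locally uniformly to the derivatives of the Gaussian density. Dominated convergence and Proposition~\ref{p:alg}(4) complete the proof of (1).

(2) Products are covered by Proposition~\ref{p:alg}(2), and a convolution is a linear image of a product. By Proposition~\ref{p:alg}(1) it remains to treat the marginal $\bar p(y)=\int p(t,y)\,dt$. Fix $\rho$ and let $\varepsilon\to0$. Then $Kp\to\rho\otimes\bar p$ pointwise, together with the derivatives of order at most $2n$. By \eqref{e:K1} and Fatou's lemma, $\liminf\lambda_{Kp}(0,y)>0$. By Proposition~\ref{p:alg}(4), $\rho\otimes\bar p$ is $n$-positive at $(0,y)$. Hence $\bar p$ is $n$-positive at $y$.
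\end{proof}

We now return to the probability measure $\mu$ and compute the gap in \eqref{e:heatineq}. Under the assumptions of Proposition~\ref{p:stable}(1), put
\[
p^s=\gamma_s*p,\qquad F^s=\gamma_s*F,\qquad f^s=F^s/p^s .
\]
Let $E^s_k$, $f^s_k$ and $U^s$ be given by \eqref{e:def} and \eqref{e:U} for this pair. In matrix notation, $\cL=J^\top B^{-1}J$ and $U=B^{-1}J$. If a prime denotes the derivative in any one of the variables $s,x_1,\dots,x_d$, then $BU'=J'-B'U$, and so
\[
\cL'=2U^\top J'-U^\top B'U,\qquad\cL''=2U^\top J''-U^\top B''U+2(U')^\top BU' .
\]
The entries of $J$ and $B$ solve the heat equation. It follows that
\[
(\tfrac12\Delta-\partial_s)\cL(p^s,F^s)=\sum_{i=1}^dB(\partial_iU^s,\partial_iU^s).
\]
For $Q\in\cP_{n-1}$, differentiating \eqref{e:U} gives $B(\partial_iU^s,Q)=(\xi_iQ)(D)F^s-B(U^s,\xi_iQ)=0$. Thus $\partial_iU^s$ is orthogonal to $\cP_{n-1}$, and its part of degree $n$ is $(-1)^n\partial_i[(E^s_n)^{-1}f^s_n]$. Consequently the nonnegative function
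\[
w(s,\cdot)=(-1)^n\big(\gamma_s*\cL(p,F)-\cL(p^s,F^s)\big)
\]
satisfies, for $s>0$,
\begin{equation}\label{e:w}
(\partial_s-\tfrac12\Delta)w=\Gamma,\qquad\text{where}\quad
\Gamma(s,\cdot)=p^s\sum_{i=1}^d\big|(E^s_n)^{1/2}\partial_i[(E^s_n)^{-1}f^s_n]\big|^2 .
\end{equation}
Integrating this equation yields our main result.

\begin{theorem}\label{t:main}
Let $d,n\ge1$, and let $\mu=e^{-V}dx$ be a probability measure on $\R^d$ with $V\in C^{2n}$. Assume that the weights $E_1,\dots,E_n$ of \eqref{e:def} are positive definite at every point. Let $f\in C^n\cap L^2(\mu)$ satisfy $\|E_k^{-1/2}f_k\|<\infty$ for $1\le k\le n$, as it does when $f$ has compact support. Then
\begin{equation}\label{e:main}
\var_\mu(f)=\|(\nabla^2V)^{-1/2}\nabla f\|^2-\|E_2^{-1/2}f_2\|^2+\dots+(-1)^{n-1}\|E_n^{-1/2}f_n\|^2+(-1)^n\cR_n(f),
\end{equation}
where
\[
\cR_n(f)=\int_0^\infty\!\!\int_{\R^d}\sum_{i=1}^d\big|(E^s_n)^{1/2}\partial_i[(E^s_n)^{-1}f^s_n]\big|^2\,p^s\,dx\,ds\ \ge0 .
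\]
In particular, $\sum_{k=1}^n(-1)^{k-1}\|E_k^{-1/2}f_k\|^2$ is an upper bound for $\var_\mu(f)$ when $n$ is odd and a lower bound when $n$ is even. For such $f$, equality holds if and only if $f=e^V\,U(D)e^{-V}$ for a polynomial $U$ of degree at most $n$ with constant coefficients.
\end{theorem}

\begin{proof}
The function $F=fp$ is integrable, and so is $\cL(p,F)$ by \eqref{e:L}. Hence the preceding discussion applies. Put
\[
m=\int F\,dx,\qquad \Lambda=(-1)^n\Big(\int\cL(p,F)\,dx-m^2\Big).
\]
By \eqref{e:L}, the identity \eqref{e:main} says that $\Lambda=\int_0^\infty\!\int\Gamma\,dx\,ds$.

We first let $s\to\infty$. The function $s^{d/2}p^s(\sqrt s\,x)=\int\gamma_1(x-y/\sqrt s)p(y)\,dy$ converges to $\gamma_1(x)$, together with all its derivatives. In the same way, the rescalings of $F^s$ and of $\gamma_s*\cL(p,F)$ converge to $m\gamma_1$ and to $\gamma_1\int\cL(p,F)\,dx$. The expression $\cL$ is homogeneous of degree one in the pair $(p,F)$, it commutes with dilations, and $\cL(\gamma_1,m\gamma_1)=m^2\gamma_1$. It is also continuous in the derivatives at the limit, because $\gamma_1$ is $n$-positive by \eqref{e:toda} and \eqref{e:prod}. Therefore
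\begin{equation}\label{e:lim}
s^{d/2}w(s,\sqrt s\,x)\longrightarrow\Lambda\,\gamma_1(x)\quad\text{for every }x .
\end{equation}

As $s\to0$, we have $p^s\to p$ in $C^{2n}_{\rm loc}$, $F^s\to F$ in $C^n_{\rm loc}$, and $\gamma_s*\cL(p,F)\to\cL(p,F)$ locally uniformly. So $w$ extends continuously by $0$ at $s=0$. Set
\[
W(s,\cdot)=\int_0^s\gamma_{s-\sigma}*\Gamma(\sigma,\cdot)\,d\sigma .
\]
If $\Gamma$ is replaced here by $\chi\Gamma$, with $\chi\in C_c^\infty((0,\infty)\times\R^d)$ and $0\le\chi\le1$, the resulting function vanishes at $s=0$ and at spatial infinity. It is then at most $w$, by \eqref{e:w}, the inequality $w\ge0$ and the maximum principle. Letting $\chi\uparrow1$ gives $W\le w$ everywhere.

The difference $w-W$ solves the heat equation in the sense of distributions. Hence it agrees almost everywhere with a smooth solution $h$, and $0\le h\le w$. Widder's uniqueness theorem (\cite{W}; see \cite[Chapter 2]{F} for $\R^d$) states that a nonnegative solution of the heat equation on $(0,\infty)\times\R^d$ that extends continuously by $0$ at time $0$ vanishes identically. Thus $w=W$ almost everywhere, and
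\[
\int w(s,x)\,dx=\int_0^s\!\!\int\Gamma\,dx\,d\sigma\le\cR_n(f)\quad\text{for almost every }s .
\]
Fatou's lemma and \eqref{e:lim} now give $\Lambda\le\cR_n(f)$. In the other direction,
\[
(2\pi s)^{d/2}w(s,0)\ge(2\pi s)^{d/2}W(s,0)\ge\int_0^s\!\!\int e^{-|x|^2/2(s-\sigma)}\,\Gamma(\sigma,x)\,dx\,d\sigma .
\]
The left side tends to $\Lambda$ by \eqref{e:lim}, and the right side increases to $\cR_n(f)$. This proves \eqref{e:main}.

If $\cR_n(f)=0$, then $\Gamma\equiv0$. Each $\partial_iU^s$ then lies in $\cP_{n-1}$ and is orthogonal to $\cP_{n-1}$, so it vanishes. Letting $s\to0$ shows that $U$ does not depend on $x$, and \eqref{e:U} with $Q=1$ reads $F=U(D)p$. Conversely, suppose that $F=U(D)p$ with $U\in\cP_n$ fixed. Since $p$ and $F$ are integrable, this is an identity of tempered distributions, and so $F^s=U(D)p^s$. Then $U^s=U$ and $\Gamma\equiv0$.
\end{proof}

For $n=1$ this is Theorem~\ref{t:BL} with a remainder, under the same hypotheses. If the assumptions hold for every $n$, then $\cR_{n-1}(f)+\cR_n(f)=\|E_n^{-1/2}f_n\|^2$. The infinite series therefore converges to the variance exactly when its terms tend to zero.

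For the standard Gaussian measure, \eqref{e:toda} and \eqref{e:prod} give $E_k=k!\,I$. In general, $f\mapsto f_k$ is a differential operator with leading part $\nabla^k$ that annihilates $e^VQ(D)e^{-V}$ for $Q\in\cP_{k-1}$. In the Gaussian case these functions are all the polynomials of degree less than $k$, so $f_k=\nabla^kf$, and we recover the inequalities of \cite{HK,HPA}.

The case $n=2$ is an explicit reverse Brascamp--Lieb inequality in $\R^d$. Square brackets denote contraction of tensors.

\begin{corollary}
Let $V\in C^4(\R^d)$ and $H=\nabla^2V>0$. Assume that at every point the quadratic form
\[
\langle E_2S,S\rangle=2\tr(HSHS)+\big|H^{-1/2}\nabla^3V[S]\big|^2-\nabla^4V[S,S]
\]
is positive definite on symmetric matrices. Then, for every compactly supported $f\in C^2$,
\[
\var_\mu(f)\ge\|H^{-1/2}\nabla f\|^2-\big\|E_2^{-1/2}\big(\nabla^2f-\nabla^3V[H^{-1}\nabla f]\big)\big\|^2 .
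\]
\end{corollary}

\begin{proof}
Adding an affine function to $V$ shifts $\xi$ in \eqref{e:def} and changes neither $E_2$ nor $f_2$. So we may assume that $V$ and $\nabla V$ vanish at the point considered. There $\nabla p=0$, $\nabla^2p=-H$, $\nabla^3p=-\nabla^3V$ and
\[
\nabla^4p[S,S]=(\tr HS)^2+2\tr(HSHS)-\nabla^4V[S,S].
\]
Hence $\widehat S=S-\langle H^{-1}\nabla^3V[S],\xi\rangle+\tr HS$. Substituting this in \eqref{e:def} gives the stated $E_2$ and $f_2=\nabla^2f-\nabla^3V[H^{-1}\nabla f]$.
\end{proof}

At higher orders, the hypothesis can be verified without computing the weights.

\begin{corollary}\label{c:ex}
The assumption on $\mu$ in Theorem~\ref{t:main} holds in each of the following cases.
\begin{enumerate}
\item The order $n$ is arbitrary, and $\mu$ is the law of $AY$, where $A$ is a surjective linear map and $Y$ has independent coordinates, each of which is a nondegenerate Gaussian variable or the logarithm of a gamma variable.
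\item The potential is $C^{2n}$, $H=\nabla^2V>0$, and $|(H^{-1/2})^{\otimes j}\nabla^jV|\le\varepsilon_n$ everywhere for $3\le j\le2n$. Here $\varepsilon_n>0$ is a constant that depends only on $n$, and not on $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Up to a translation, the logarithm of a gamma variable has potential $e^x-bx+C$ with $b>0$. Its density is a Schwartz function, and \eqref{e:toda} gives $E_k=k!\,e^{kx}$. Apply Proposition~\ref{p:stable}(2).

(2) Take $\varepsilon_n\le1$. By Proposition~\ref{p:alg}(1) we may work at the origin with $p(x)=e^{-|x|^2/2}g(x)$, where $g(0)=1$ and $|\nabla^jg(0)|\le C_n\varepsilon_n$ for $1\le j\le2n$. If $Z$ is a standard Gaussian vector and $\mathrm i^2=-1$, the Leibniz rule gives
\[
B(P,Q)=\mathbb E\,(PQ)(\mathrm iZ)+\sum_{j=1}^{2n}\frac1{j!}\big\langle\nabla^jg(0),\mathbb E\,(\nabla^j(PQ))(\mathrm iZ)\big\rangle .
\]
Give $\cP_n$ the Euclidean norm $\|P\|_*^2=\mathbb E|P(\mathrm iZ)|^2$. In the Hermite expansion of $P(\mathrm iZ)$, the component of degree $k$ is $\mathrm i^k$ times a real polynomial. In this orthogonal decomposition the first term of $B$ is thus represented by $\bigoplus_k(-1)^kI$. The same expansion gives $\mathbb E|(\nabla^jP)(\mathrm iZ)|^2\le n^j\|P\|_*^2$. By the Leibniz rule and Cauchy--Schwarz, the sum over $j$ is a bilinear form of norm $\eta\le C_n'\varepsilon_n$. The constants $C_n$ and $C_n'$ do not depend on $d$. Choose $\varepsilon_n$ so that $\eta<1/2$. The Schur complement of $B|_{\cP_{k-1}}$ in $B|_{\cP_k}$ then differs from $(-1)^kI$ by at most $\eta+\eta^2/(1-\eta)<1$ in norm. Hence $E_k>0$.
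\end{proof}

As an example of the first case, let $G_0,\dots,G_d$ be independent gamma variables with unit scale and shape parameters $b_0,\dots,b_d>0$. The vector $(\log(G_i/G_0))_{1\le i\le d}$ has the multivariate logistic potential
\[
V(x)=(b_0+\dots+b_d)\log\Big(1+\sum_{i=1}^de^{x_i}\Big)-\sum_{i=1}^db_ix_i+C .
\]
Theorem~\ref{t:main} applies at every order to this measure, to its surjective linear images, and to convolutions of such measures with each other and with Gaussians.

We close with the comparison on the line. There the positivity assumption cannot be dropped. Indeed, suppose that $E_1,\dots,E_{n-1}>0$ and $E_n<0$ on an interval, and take $f(x)=\varphi(x)\cos(\omega x)$ with $\varphi\ne0$ smooth and supported in that interval. The term $\int f_n^2/E_n\,d\mu$ is negative of order $\omega^{2n}$, while all the other terms are $O(\omega^{2n-2})$. The inequality of order $n$ therefore fails for large $\omega$.

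With $\ell=\log V''$, our second order condition and that of \cite{P} are, respectively,
\[
2V''-\ell''>0\qquad\text{and}\qquad2V''-\tfrac12\ell''+\tfrac14(\ell')^2-\tfrac12V'\ell'>0 .
\]
For $V=ax^2/2+bx^4/4+C$ with $a,b>0$, the first requires $3b<a^2$, while the second holds in the larger range $3b<2a^2$, as shown in \cite{P}. For $V=x^2/2+\varepsilon\cos x+C$, on the other hand, the second condition fails for every $\varepsilon\in(0,1)$, because $V'\ell'$ is unbounded above and the other terms are bounded. By Corollary~\ref{c:ex}(2), Theorem~\ref{t:main} applies to this potential at any prescribed order once $\varepsilon$ is small enough.

\end{document}
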